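# Monte-Carlo Path Planning Searches Like A\*: Path Length and Planning Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Monte-Carlo Path Planning (MCPP) runs UCT on a tree in which every node receives $K$ random moves from an $\epsilon$-ball and is evaluated by its distance to the goal. On general trees, UCT can need a tower of exponentials to find the best leaf. This paper asks how long the first path found by MCPP is, and how many simulations it takes. We first prove a deterministic theorem. On every branching tree with a consistent heuristic and bounded increments, UCT visits nodes in the order of A\*, up to an additive error that is logarithmic in the depth and doubly logarithmic in the number of simulations. The dependence on the depth is sharp. We then solve MCPP in the limit $\epsilon\to0$. Its first path is $\rho$ times as long as the shortest path, where $\rho>1$ is explicit and depends only on $K$ and the dimension. It appears after $\exp((\Lambda^*+o(1))/\epsilon)$ simulations, where $\Lambda^*$ is explicit and independent of the exploration constant. As $K$ grows, $\Lambda^*$ tends to a positive constant if the goal is visible from the start, and diverges if it is hidden.

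## I. Introduction

A path planner is judged by the length of the path it returns and by the work it spends. Dam, Chalvatzaki, Peters and Pajarinen [1] proposed MCPP, which brings Monte-Carlo tree search (MCTS) to robot path planning. MCPP samples a fixed number of moves at each node, replaces rollouts by the distance to the goal, and selects moves with upper confidence bounds for trees (UCT) [2].

The analysis in [1] studies the event that the search connects a chain of balls around a shortest path. This does not determine the length of the resulting path, which can zigzag inside the balls, or how the planning time depends on the environment. The general theory of UCT offers little help, since its worst-case running time is a tower of exponentials [3], [4].

This work answers both questions by using a feature of MCPP. The return of a simulation is the cost incurred so far plus the distance to the goal, which is the priority used by A\* [5]. UCT averages these priorities, whereas A\* minimizes them. We show that averaging loses only a logarithm. Our contribution has three parts:

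- We prove that UCT with a consistent heuristic follows the order of A\* up to a logarithmic error, with no probabilistic assumption on the tree (Theorem 1). Its first solution is therefore nearly optimal.
- We find the limiting length of the first MCPP path and the exact exponent of the planning time, with obstacles (Theorem 2).
- We show that the logarithmic error is necessary, and we evaluate the two limits for large $K$. Sampling more moves shortens the path, but makes the search exponentially slower when the goal is hidden (Section VI).

## II. Related work

Kocsis and Szepesvári [2] introduced UCT. Coquelin and Munos [3] gave a chain on which it needs a tower of exponentials to find the optimum, and Orseau and Munos [4] repaired and extended their proof. The rewards of that chain lie in $[0,1]$, so it does not rule out a guarantee with additive logarithmic error. Shah et al. [6] obtain finite-sample bounds after replacing the logarithmic bonus by a polynomial one. We keep the bonus and the mean backup unchanged.

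Pellier et al. [7] and Schulte and Keller [8] combine UCT-style search with planning heuristics and evaluate it experimentally. The latter also recover weighted A\* in a common framework by changing the selection and backup rules. Orseau and Lelis [9] prove search-effort guarantees for best-first algorithms, and observe that the guarantees of MCTS say little about deterministic single-agent problems. We know of no earlier bound comparing the visiting order of UCT with that of A\*.

Karp and Pearl [10] and McDiarmid [11] analyze search on trees with independent random costs. Our lower bound on the number of nodes uses the embedded branching process and the change of measure familiar from the first-birth problem [12], [13]. Without obstacles, the constant $\rho$ is a variant of the first-birth constant. Blanchet et al. [14] give fine asymptotics for first passage times of branching random walks in obstacle-free $\mathbb R^d$. To handle obstacles we adapt the exponential weight method of Davies [15].

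Among sampling-based planners, RRT is asymptotically suboptimal and RRT\* is asymptotically optimal [16]. Random trees whose nodes keep receiving new children can be asymptotically optimal [17], and supercritical roadmaps of bounded mean degree have bounded stretch [18]. These results do not cover MCPP, whose moves are sampled once per node.

## III. Background

**Valued trees.** We consider a tree with a nonterminal root $o$ and a real value $f(u)$ at each node. Nodes without children are *terminal* and represent solutions. We write $f^*$ for the infimum of the terminal values, and $Z(t)$ for the number of nodes with $f\le t$.

**A\* search.** In heuristic search $f=g+h$, where $g$ is the cost from the root and $h$ is a heuristic that vanishes at terminal nodes. The heuristic is *consistent* if $f$ never decreases along a branch. In that case A\* expands every node with $f<f^*$ and no node with $f>f^*$.

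**UCT.** The first simulation visits only the root and returns $f(o)$. Each later simulation descends from the root until it reaches a node $w$ that is unvisited or terminal, and returns $f(w)$. Let $n_u$ be the number of completed simulations that reached $u$, and let $Q_u$ be the mean of their returns. At $u$, the simulation selects an unvisited child if there is one. Otherwise it selects a child $v$ minimizing
$$Q_v-C\sqrt{\frac{\log(n_u-1)}{n_v}},\tag{1}$$
where $C\ge0$. Ties are broken arbitrarily. A visited nonterminal node satisfies
$$n_u=1+\sum_v n_v,\qquad n_uQ_u=f(u)+\sum_v n_vQ_v,\tag{2}$$
with sums over its visited children. This is the search of [1, Algorithm 1] with its default discount factor $1$, written for costs measured from the root.

We denote by $T$ the index of the first simulation that ends at a terminal node. Logarithms without a subscript are natural, and $\ell(x)=1+\log x$.

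## IV. Problem formulation

Let the free space $F\subset\mathbb R^d$ be compact, with $d\ge2$. The start $x_0$ is an interior point of $F$. The goal region $G\subset F$ is an open ball with $x_0\notin\overline G$. Let $D(x)$ be the infimum of the lengths of paths in $F$ from $x_0$ to $x$, and set
$$h(x)=\operatorname{dist}(x,G),\qquad L^*=\inf_{x\in G}D(x).$$

*Search tree.* Fix $K\ge2$. Each nonroot node $v$ of the infinite $K$-ary tree receives an independent vector $\xi_v$, uniform in the unit ball. The root has position $x_0$ and cost $g(o)=0$. If $v$ is a child of $u$, then
$$g(v)=g(u)+\epsilon|\xi_v|,\qquad x_v=\begin{cases}x_u+\epsilon\xi_v&\text{if }[x_u,x_u+\epsilon\xi_v]\subset F,\\ x_u&\text{otherwise.}\end{cases}$$
We put $f(v)=g(v)+h(x_v)$ and call this the *full tree*. The *MCPP tree* is obtained by making the first node in $G$ on each branch terminal.

*Collisions.* In the second case above, the move is *blocked*. Returning the robot to its previous position follows the collision rule in [1, proof of Theorem 2]. Charging the commanded length is our convention. If $b(v)$ counts the blocked moves on the branch to $v$, the Euclidean length of that branch lies between $g(v)-\epsilon b(v)$ and $g(v)$.

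We study a single search from $x_0$ in a known environment, run until it finds a complete path.

## V. Theoretical analysis

### A. Arbitrary trees

We begin with an assumption on the tree.

**Assumption 1.** Every nonterminal node has between $2$ and $K$ children. There is $\Delta>0$ such that $0\le f(v)-f(u)\le\Delta$ whenever $v$ is a child of $u$.

The MCPP tree satisfies this with $\Delta=2\epsilon$, because $h$ is 1-Lipschitz. So does the variant that resamples blocked moves. Write $c=C/\Delta$.

**Theorem 1.** *Under Assumption 1, suppose that simulation $n$ ends at a node $w$ of depth $k\ge1$. Let $z$ be any node of depth $m\ge1$ that is terminal or was not visited before simulation $n$. Then*
$$f(w)\le f(z)+40\,\Delta\,\ell\big(Kkm(1+c)\,\ell(n)\big).$$

*Proof.* Dividing $f$ and $C$ by $\Delta$, we may assume $\Delta=1$. For a visited node put $R_u=Q_u-f(u)\ge0$. When we discuss a selection, all counts and means are taken just before that simulation. Rule (1) implies:

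($\ast$) If a visited child $v$ is selected, then all its siblings are visited, and $Q_v\le Q_y$ for each sibling $y$ with $n_y\le n_v$.

**Step 1: means grow slowly.** At all times, every visited node satisfies
$$R_u\le2\log_2n_u.\tag{3}$$

We use induction on $n_u$, over all nodes and times together. If $n_u=1$ or $u$ is terminal, then $R_u=0$. Otherwise let $v$ be a visited child with the largest mean, so that $Q_u\le Q_v$. If $n_v\le n_u/2$, then $R_u\le1+2\log_2(n_u/2)$, which suffices.

Suppose $n_v>n_u/2$, so that $n_v\ge2$. Let primes denote values just before the last simulation through $v$, and take any sibling $y$. Since $n'_y\le n_u-1-n_v$, we have $n'_y\le n'_v$ and $n'_y\le n_u/2$. By ($\ast$) and induction,
$$Q'_v\le Q'_y\le f(u)+1+2\log_2(n_u/2).$$
That simulation ended fewer than $n_v$ levels below $v$. Its return was therefore at most $f(v)+n_v\le Q'_v+n_v$. Hence $Q_v\le Q'_v+1$, and (3) follows.

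**Step 2: one selection.** Suppose that a visited child $v$ is selected at $u$. Then $n_u\ge3$. Put $\beta=c\sqrt{\log(n_u-1)}$. By (1), every child $y$ satisfies $Q_y\ge Q_v-\beta(n_v^{-1/2}-n_u^{-1/2})$. By (2), the weighted mean of the $Q_y$ is $Q_u+R_u/(n_u-1)$. Thus
$$Q_v-Q_u\le\beta\big(n_v^{-1/2}-n_u^{-1/2}\big)+\frac{R_u}{n_u-1}.\tag{4}$$
We claim that
$$\frac{R_u}{n_u-1}\le\min\Big\{\frac3{\sqrt{n_u}},\ 3\log\frac{n_u}{n_v}\Big\}.\tag{5}$$
The first bound follows from (3) and $\log x\le(x-1)/\sqrt x$ for $x\ge1$.

For the second, put $s=n_u-n_v$. If $n_v\le n_u/2$, then (3) gives $R_u\le2\log_2(2s)$. Otherwise ($\ast$) shows that some sibling has the largest mean among the children. Its count is at most $s$, so $R_u\le1+2\log_2s$. As $s$ is a positive integer, $R_u\le2s$ in both cases. Hence $R_u/(n_u-1)\le3s/n_u\le3\log(n_u/n_v)$.

**Step 3: individual returns grow slowly.** Let $N\ge1$. A simulation that enters $u$ when $n_u\le N$ returns at most
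$$f(u)+14\,\ell(N).\tag{6}$$

This is clear if $u$ is unvisited. Otherwise let $u=u_0,\dots,u_p$ be the previously visited nodes on the rest of its path. Their counts strictly decrease, and the return is at most $f(u_p)+1$. Put $N_*=c^2/(9\ell(N))$.

Suppose $j<p$ and $\nu:=n_{u_j}\le N_*$, so that $c>0$. We claim that $n_{u_{j+1}}\le4\nu/5$. If not, a sibling $y$ of $u_{j+1}$ has $n_y<\nu/5$, so $n_y^{-1/2}-n_{u_{j+1}}^{-1/2}>\nu^{-1/2}$. Then (1) and (3) give
$$c\sqrt{\log(\nu-1)/\nu}<Q_y-Q_{u_{j+1}}\le1+2\log_2n_y\le3\log(\nu-1).$$
This yields $c^2<9\nu\log(\nu-1)\le9N_*\ell(N)=c^2$, a contradiction.

The nodes $u_j$ with count at most $N_*$ therefore form a final segment with at most $1+4.5\log N$ members. If this segment includes $u_0$, then (6) follows. Otherwise let $u_i$ be the last node with count above $N_*$. Sum (4) from $u_0$ to $u_i$, using $\beta\le c\sqrt{\log N}$ and the second bound in (5). Both sums telescope, so
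$$f(u_i)\le Q_{u_i}\le Q_u+c\sqrt{\frac{\log N}{n_{u_i}}}+3\log N\le f(u)+3\ell(N)+6\log N.$$
The return is at most $f(u_i)+2+4.5\log N$, which proves (6).

**Step 4: $f(w)$ is not far above the root mean.** Take $Q_o$ just before simulation $n$, and put $M=k^2(1+c)^2\ell(n)$. Then
$$f(w)\le Q_o+5+14\,\ell(M).\tag{7}$$

If $n_o<M$, this follows from (6). Otherwise let $u$ be the last node on the path to $w$ with $n_u\ge M$. By (4) and the first bound in (5), each step from $o$ to $u$ increases $Q$ by at most
$$c\sqrt{(\log n)/M}+3/\sqrt M\le4/k.$$
Hence $f(u)\le Q_u\le Q_o+4$. If $u\ne w$, apply (6) at the next node of the path.

**Step 5: the root mean is not far above $f(z)$.** Let $o=z_0,\dots,z_m=z$ be the branch to $z$, and put
$$M'=4K^2m^4(1+c)^4,\qquad q_j=f(z)+2\log_2M'+15\,\frac{m-j}m.$$
We show by downward induction that $Q_{z_j}\le q_j$ at every time before simulation $n$ at which $z_j$ has been visited. For $j=m$, either there is no such time, or $z$ is terminal and $Q_z=f(z)$.

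Let $j<m$, fix such a time, and write $u=z_j$ and $N=n_u$. If $N\le M'$, the claim follows from (3) and $f(u)\le f(z)$.

Suppose $N>M'$, and consider a visited child $v\ne z_{j+1}$. By (6), the last return through $v$ was at most $q_{j+1}+14\ell(N)$. If $n_v\ge2$, then rule (1) preferred $v$ to $z_{j+1}$ in that simulation. By induction, the mean of the earlier returns through $v$ is then at most $q_{j+1}+c\sqrt{\log N/(n_v-1)}$. In either case,
$$n_vQ_v\le n_vq_{j+1}+c\sqrt{n_v\log N}+14\,\ell(N).$$
Also $f(u)\le q_{j+1}$, and $Q_{z_{j+1}}\le q_{j+1}$ if $z_{j+1}$ is visited. Now (2) and the Cauchy–Schwarz inequality give
$$Q_u\le q_{j+1}+c\sqrt{\frac{K\ell(N)}N}+14\,\frac{K\ell(N)}N.$$
Since $K\ell(N)/N\le2K/\sqrt N\le m^{-2}(1+c)^{-2}$, the right side is at most $q_j$. This completes the induction.

Combining $Q_o\le q_0$ with (7), we obtain
$$f(w)-f(z)\le38+6\log K+28\log k+12\log m+40\log(1+c)+14\log\ell(n),$$
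which implies the theorem. ∎

The theorem controls both the quality of the first solution and the time needed to find it.

**Corollary 1.** *Under Assumption 1, suppose that a terminal node exists. For an integer $H\ge1$ put*
$$W=40\,\Delta\,\ell\big(K(H+1)^2(1+c)\,\ell(K^{H+1})\big).$$
*If every node with $f\le f^*+W$ has depth at most $H$, then the first solution of UCT has value at most $f^*+W$, and*
$$Z(t)\le T\le Z(f^*+W)\qquad\text{for all }t<f^*-W.$$

*Proof.* We have $Z(f^*+W)<K^{H+1}$, so $f^*$ is attained at a terminal node $z$ of depth at most $H$. Up to time $T$, the simulations end at distinct nodes.

The first simulation returns $f(o)\le f^*$. Suppose that $2\le n\le T$ and that the first $n-1$ returns are at most $f^*+W$. Then $n\le K^{H+1}$, and simulation $n$ ends at depth at most $H+1$. By Theorem 1 its return is also at most $f^*+W$. This proves both upper bounds.

Finally, a node with $f<f^*-W$ that was not visited before simulation $T$ would contradict Theorem 1 at $n=T$. ∎

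For example, take a unit-cost planning problem with fixed $K$ and $C$, in which $h\ge0$ changes by at most $1$ per move. For large $f^*$ we can choose $H=2f^*$. The first plan of UCT then has length $f^*+O(\log f^*)$, and up to that time UCT visits no node with a larger value than this bound.

### B. The MCPP tree

We assume that shortest paths can be approximated by paths with positive clearance.

**Assumption 2.** Every $x\in F$ has $D(x)<\infty$. For every $x\in F$ and $\eta>0$, some polygonal path in the interior of $F$ starts at $x_0$, has length in $(0,D(x)+\eta]$, and ends within $\eta$ of $x$.

This holds, for instance, for the closure of a bounded connected open set with smooth boundary.

Let $\xi$ be uniform in the unit ball and let $\omega$ be any unit vector. Define
$$\Phi(\theta,\lambda)=K\,\mathbb E\,e^{-\theta|\xi|+\lambda\,\omega\cdot\xi},\qquad \Omega=\{(\theta,\lambda)\in\mathbb R^2:\Phi(\theta,\lambda)\le1\},$$
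$$\rho=\max_\Omega\frac\lambda\theta,\qquad S(s,A)=\inf_\Omega\,(\theta s-\lambda A).$$
These depend only on $d$ and $K$. When positive, $S(s,A)$ will be the exponential growth rate of the number of branches that spend cost $s$ to advance a distance $A$. With $S^+=\max(S,0)$, put
$$\Lambda(t)=\sup_{x\in F}S^+\big(t-h(x),D(x)\big),\qquad\Lambda^*=\Lambda(\rho L^*).$$
Below, *with high probability* (w.h.p.) means with probability tending to $1$ as $\epsilon\to0$.

**Theorem 2.** *Under Assumption 2, fix $K\ge2$ and $C\ge0$. Then $1<\rho<\infty$ and $0<\Lambda^*<\infty$, and the following hold for the MCPP tree as $\epsilon\to0$.*

1. *The least cost $f^*$ of a path to the goal converges in probability to $\rho L^*$.*
2. *The first path found by UCT has cost at most $f^*+O(\epsilon\log(1/\epsilon))$ w.h.p. Both its cost and its Euclidean length converge in probability to $\rho L^*$.*
3. *$\epsilon\log T$ converges in probability to $\Lambda^*$.*

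*Proof.* **Step 1: the constants.** The function $\Phi$ is smooth and convex, is even in $\lambda$, and has $\partial_\theta\Phi<0$. Both $\Phi(\theta,0)$ and $\Phi(\theta,\theta)$ decrease strictly from $K$ to $0$ on $[0,\infty)$. Define $\theta_0,\theta_1>0$ by
$$\Phi(\theta_0,0)=1,\qquad\Phi(\theta_1,\theta_1)=1.$$
Then $\theta\ge\theta_0$ on $\Omega$, and $\Omega$ contains a point with $\lambda/\theta=r>1$.

If $\lambda\ge r\theta$, then $\Phi\ge K\,\mathbb E\exp(\lambda(\omega\cdot\xi-|\xi|/r))$, which diverges as $\lambda\to\infty$. So $\Omega\cap\{\lambda\ge r\theta\}$ is compact. Hence $\rho\in(1,\infty)$ is attained at some point $(\theta_*,\rho\theta_*)$.

Since $|\lambda|\le\rho\theta$ on $\Omega$,
$$\theta_0(s-\rho|A|)\le S(s,A)\le\theta_*(s-\rho|A|)\qquad\text{if }s\ge\rho|A|,\tag{8}$$
and the upper bound holds everywhere. The function $S$ is concave, so (8) shows that $S^+$ is continuous on $\mathbb R^2$. As $S$ is even in $A$, it is nonincreasing for $A\ge0$.

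Only points with $D(x)\le t$ contribute to $\Lambda(t)$. Uniform continuity of $S^+$ on compact sets therefore shows that $\Lambda$ is continuous. Taking $x=x_0$ for a lower bound and $(\theta_0,0)\in\Omega$ for an upper bound gives
$$0<\theta_0\big(\rho L^*-h(x_0)\big)\le\Lambda^*\le\theta_0\,\rho L^*.\tag{9}$$

**Step 2: a first-moment bound.** For $\tau\ge0$ put
$$\Phi_\tau(\theta,\lambda)=K\,\mathbb E\big[e^{-\theta|\xi|}\max\{e^\tau,\cosh(\lambda\,\omega\cdot\xi)\}\big],$$
so that $\Phi_0=\Phi$. Call $\psi$ a *test function* if it is smooth near $F$, with $\psi(x_0)=0$ and $|\nabla\psi|\le1$ on $F$. We claim that if $\Phi_\tau(\theta,\lambda)<1$, then
$$\mathbb E\sum_v\exp\Big(\frac{\lambda\psi(x_v)-\theta g(v)}\epsilon+\tau b(v)\Big)=O(\epsilon^{-d/2}),\tag{10}$$
where the sum runs over the full tree.

Let $V_\epsilon$ be the volume of an $\epsilon$-ball. For $x,y\in F$ define
$$k(x,y)=\frac K{V_\epsilon}e^{-\theta|x-y|/\epsilon}\,\mathbf 1\{|x-y|\le\epsilon,\ [x,y]\subset F\},$$
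$$k_0(x)=K\,\mathbb E\big[e^{-\theta|\xi|};\ [x,x+\epsilon\xi]\not\subset F\big],$$
$$P\varphi(x)=\int_Fk(x,y)e^{\lambda(\psi(y)-\psi(x))/\epsilon}\varphi(y)\,dy+e^\tau k_0(x)\varphi(x).$$
The left side of (10) equals $\sum_{j\ge0}P^j1(x_0)$.

The kernel $k$ is symmetric. Symmetrizing and using $2\varphi(x)\varphi(y)\le\varphi(x)^2+\varphi(y)^2$, we get, in $L^2(F)$,
$$\langle\varphi,P\varphi\rangle\le\int_F\varphi(x)^2\Big[\int_Fk(x,y)\cosh\frac{\lambda(\psi(y)-\psi(x))}\epsilon\,dy+e^\tau k_0(x)\Big]dx.$$
On free segments, $(\psi(x+\epsilon\xi)-\psi(x))/\epsilon=\nabla\psi(x)\cdot\xi+O(\epsilon)$ uniformly. Choosing $\omega$ parallel to $\nabla\psi(x)$ bounds the bracket by $\Phi_\tau+O(\epsilon)$. For small $\epsilon$ this is at most some fixed $q<1$.

The bounded nonnegative function $U_N=\sum_{j\le N}P^j1$ satisfies $U_N\le1+PU_N$. Taking the inner product with $U_N$ gives $\|U_N\|_2\le\operatorname{vol}(F)^{1/2}/(1-q)$. For small $\epsilon$ we have $k_0(x_0)=0$. The Cauchy–Schwarz inequality then gives
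$$U_N(x_0)\le1+PU_N(x_0)\le1+O(\epsilon^{-d/2})\|U_N\|_2.$$
Letting $N\to\infty$ proves (10).

We also need that, for each $x\in F$ and $\eta>0$, some test function has $\psi(x)>D(x)-\eta$. Let $D_r$ be the shortest-path distance from $x_0$ inside the open $r$-neighborhood of $F$. It is finite and locally 1-Lipschitz. By the Arzelà–Ascoli theorem and lower semicontinuity of length, $D_r(x)\to D(x)$ as $r\to0$. To obtain $\psi$, fix a small $r$, mollify $D_r$ at a sufficiently small scale, and subtract the value at $x_0$.

**Step 3: upper bounds on the full tree.** Fix $t$ and $\eta>0$. We prove three statements.

(a) W.h.p., at most $e^{(\Lambda(t)+\eta)/\epsilon}$ nodes have $f\le t$.

(b) W.h.p., every node in $G$ has $g\ge\rho L^*-\eta$.

(c) For some $\eta'>0$, w.h.p., every node in $G$ with $g\le\rho L^*+\eta'$ has $\epsilon b\le\eta$.

For (a), fix $x\in F$. By the definition of $\Lambda$, there is $(\theta,\lambda)\in\Omega$ with $\lambda\ge0$ and
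$$\theta(t-h(x))-\lambda D(x)<\Lambda(t)+\eta/2.$$
Increasing $\theta$ slightly makes $\Phi<1$. For a suitable test function, $\theta(t-h(y))-\lambda\psi(y)<\Lambda(t)+\eta/2$ for all $y$ in a neighborhood of $x$. A node in this neighborhood with $f\le t$ contributes at least $e^{-(\Lambda(t)+\eta/2)/\epsilon}$ to the sum in (10) with $\tau=0$. Finitely many such neighborhoods cover $F$, so Markov's inequality gives (a).

Since $G$ is a ball in $F$, we have $D\ge L^*$ on $\overline G$. Let $\lambda\ge0$, $\Phi_\tau(\theta,\lambda)<1$ and $\delta>0$. Cover $\overline G$ by finitely many sets, on each of which some test function has $\lambda\psi>\lambda L^*-\delta/2$. Then (10) shows that w.h.p.
$$\theta g(v)-\tau\epsilon b(v)\ge\lambda L^*-\delta\qquad\text{for all }v\text{ with }x_v\in G,\tag{11}$$
because a violating node would contribute at least $e^{\delta/(2\epsilon)}$.

Take $\lambda=\rho\theta_*$. With $\tau=0$, $\theta$ slightly above $\theta_*$ and $\delta$ small, (11) gives (b).

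For (c), note that uniformly in $\theta\ge0$, as $\tau\to0$,
$$\Phi_\tau(\theta,\lambda)-\Phi(\theta,\lambda)\le K(e^\tau-1)\Pr\big(\cosh(\lambda\,\omega\cdot\xi)<e^\tau\big)=o(\tau).$$
Since $\partial_\theta\Phi<0$, we can choose $\theta=\theta_*+o(\tau)$ with $\Phi_\tau(\theta,\lambda)<1$. Put $\delta=\eta'=\tau^2$. For the nodes in (c), inequality (11) gives $\tau\epsilon b(v)\le o(\tau)$, where the right side does not depend on $\epsilon$. Fixing $\tau$ small enough proves (c).

**Step 4: a lower bound on the full tree.** Let $\gamma$ be a polygonal path of length $A>0$ from $x_0$, lying in the interior of $F$. Let $s>\rho A$ and $\eta>0$. We prove:

(d) W.h.p., at least $e^{(S(s,A)-\eta)/\epsilon}$ nodes lie within $\eta$ of the end of $\gamma$ and have $g\le s+\eta$.

On $\Omega$ we have $\theta s-\lambda A\ge\theta(s-\rho A)$. So the infimum $S=S(s,A)>0$ is attained at some $(\theta,\lambda)$, necessarily with $\Phi(\theta,\lambda)=1$. Let $\nu$ be the probability law with density $Ke^{-\theta|\xi|+\lambda\omega\cdot\xi}$ relative to the uniform law. Write
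$$\mathbb E_\nu|\xi|=\sigma,\qquad\mathbb E_\nu\,\xi=\mu\omega.$$
Then $\nabla\Phi=(-\sigma,\mu)\ne0$. The Lagrange condition gives $(s,A)=a(\sigma,\mu)$ with $a=s/\sigma>0$. In particular, $\theta\sigma-\lambda\mu=S/a$.

Call a descendant $B$ levels below a node *$\omega$-good* if the $B$ intervening vectors satisfy
$$\Big|\sum\xi_i-B\mu\omega\Big|\le\delta B,\qquad\Big|\sum|\xi_i|-B\sigma\Big|\le\delta B.$$
By rotational symmetry, the law of the number of $\omega$-good descendants does not depend on $\omega$. By the law of large numbers under $\nu$, for large $B$ its mean is
$$\bar m=\mathbb E_{\nu^{\otimes B}}\big[e^{\theta\sum|\xi_i|-\lambda\omega\cdot\sum\xi_i};\ \text{good}\big]\ge\tfrac12\exp\big(B(S/a-(\theta+|\lambda|)\delta)\big).$$
Fix $\delta$ small and then $B$ large, so that $\bar m>1$, $(a/B)\log\bar m>S-\eta$, and $a\delta$ is smaller than both $\eta$ and the distance from $\gamma$ to $\partial F$.

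Let the segments of $\gamma$ have lengths $A_i$ and directions $\omega_i$. Starting from a node, retain its $\omega_1$-good descendants, then their $\omega_1$-good descendants, and so on, for $\lfloor aA_1/(AB\epsilon)\rfloor$ rounds. Continue in the same way with the other segments.

The retained nodes form a supercritical Galton–Watson process with bounded offspring, run for $J=a/(B\epsilon)+O(1)$ generations. Its final size has mean $\bar m^J$ and second moment $O(\bar m^{2J})$. By the Paley–Zygmund inequality, this size is at least $\bar m^J/2$ with probability bounded away from $0$.

Run the construction from every node of depth $\lceil\epsilon^{-1/2}\rceil$. These runs use disjoint sets of vectors, so w.h.p. at least one succeeds. Along a retained branch, the partial sums $x_0+\epsilon\sum\xi_i$ stay within $a\delta+o(1)$ of $\gamma$, so no move is blocked. The branch ends within $a\delta+o(1)$ of the end of $\gamma$ and has cost at most $s+a\delta+o(1)$. This proves (d).

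**Step 5: conclusion.** Assumption 2 provides interior polygonal paths that end in $G$ and have length arbitrarily close to $L^*$. By (d), for each $\eta>0$, w.h.p. some node in $G$ has $g\le\rho L^*+\eta$. The first node in $G$ on its branch is terminal in the MCPP tree. Together with (b), this proves part 1.

Next we count nodes of the MCPP tree. By (a), $\epsilon\log Z(t)\le\Lambda(t)+\eta$ w.h.p. for each $t$.

For the reverse bound, let $t<\rho L^*$ and $0<\eta<\Lambda(t)$. Choose $x$ with $S(t-h(x),D(x))>\Lambda(t)-\eta$. Take an interior polygonal path of length $A\le D(x)+\delta$ that ends within $\delta$ of $x$, and put $s=t-h(x)-3\delta$. For small $\delta\in(0,\eta)$, Step 1 gives $S(s,A)>\Lambda(t)-\eta$ and $s>\rho A$.

Apply (d) with tolerance $\delta$. The nodes it produces have $f\le t$. By (b), w.h.p. none of them has an ancestor in $G$, so they all belong to the MCPP tree. Hence $\epsilon\log Z(t)\ge\Lambda(t)-2\eta$ w.h.p.

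Finally, fix $\theta>\theta_0$. The expected number of nodes of depth $H$ with $g\le\rho L^*+1$ is at most
$$e^{\theta(\rho L^*+1)/\epsilon}\,\Phi(\theta,0)^H.$$
This tends to $0$ if $H=\lceil H_0/\epsilon\rceil$ for a large constant $H_0$. So w.h.p. Corollary 1 applies with this $H$, with $\Delta=2\epsilon$ and $c=C/(2\epsilon)$. It gives $W=O(\epsilon\log(1/\epsilon))$.

This proves the statements on cost in part 2, and (c) gives the statement on Euclidean length. It also shows that, for each $\eta>0$, w.h.p.
$$Z(\rho L^*-\eta)\le T\le Z(\rho L^*+\eta).$$
The bounds on $Z$ and the continuity of $\Lambda$ prove part 3. ∎

Part 1 concerns the tree alone. It therefore also limits the Power-UCT and TENTS variants of [1], for any number of simulations. In particular, for fixed $K$, Theorem 1 of [1] cannot be read as convergence of the cost to $L^*$. The bounds on $Z$ show that A\* on the same tree has the same exponent $\Lambda^*$.

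## VI. Examples

### A. The logarithmic error is necessary

**Proposition 1.** *Fix $C>0$. For all large $m$ there is a binary tree of depth $m+1$, satisfying Assumption 1 with $\Delta=1$, on which the first solution of UCT has value $f^*+\lfloor\frac12\log_2m\rfloor$.*

*Proof.* Put $k=\lfloor\frac12\log_2m\rfloor$. The root has value $0$ and children $y$ and $y'$. The subtree at $y$ is a complete binary tree of height $m$ with $f=0$. The subtree at $y'$ is a complete binary tree in which $f$ equals the depth from the root, with leaves at depth $k$.

Suppose that simulation $T$ ends below $y$. All means in that subtree are $0$, so UCT always selects a least visited child there. Hence $n_u\ge2n_v+1$ at each step below $y$, and $n_y\ge2^m-1$ just before simulation $T$. No terminal node was reached earlier, so $1\le n_{y'}<2^k\le\sqrt m$. Since $y$ was selected at the root, (1) gives
$$C\sqrt{m\log2}\,\big(m^{-1/4}-(2^m-1)^{-1/2}\big)\le Q_{y'}\le k.$$
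This is false for large $m$. ∎

### B. Visible and hidden goals

We keep Assumption 2. Call the goal *visible* if the segment from $x_0$ to the nearest point of $\overline G$ lies in $F$. Call it *hidden* if $L^*>h(x_0)$, as when a wall stands between start and goal.

**Corollary 2.** *If the goal is visible, then $\Lambda^*=\theta_1(\rho-1)L^*$, where $\Phi(\theta_1,\theta_1)=1$.*

*Proof.* We have $D(x)+h(x)\ge h(x_0)=L^*$ for all $x$. Using $(\theta_1,\theta_1)\in\Omega$ gives the upper bound.

Write $\nabla\Phi(\theta_1,\theta_1)=(-\sigma,\mu)$, where $0<\mu<\sigma$. By convexity, $(\theta_1,\theta_1)$ minimizes $\theta\sigma-\lambda\mu$ over $\Omega$. So $S(\sigma,\mu)=\theta_1(\sigma-\mu)>0$, and the upper bound in (8) gives $\sigma/\mu>\rho$.

The free segment therefore contains a point $x$ with $D(x)=(\rho-1)L^*/(\sigma/\mu-1)$. At this point $\rho L^*-h(x)=D(x)\sigma/\mu$. Homogeneity of $S$ gives $S(\rho L^*-h(x),D(x))=\theta_1(\rho-1)L^*$. ∎

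For large $K$, put $\alpha=(d-1)/2$ and
$$I(s)=(\alpha+1)\int_0^1r^\alpha e^{sr}\,dr,\qquad\kappa_d=\max_{s\ge0}\,s\,I(s)^{-1/\alpha}\in(0,\infty).$$
For example, $\kappa_2\approx0.29$ and $\kappa_3\approx0.52$.

**Corollary 3.** *Fix the environment and let $K\to\infty$. Then $\rho-1=\Theta(K^{-2/(d-1)})$. If the goal is visible, then $\Lambda^*\to\kappa_dL^*$. If it is hidden, then $\Lambda^*=\Theta(K^{1/d})$.*

*Proof.* The equation $Kd\int_0^1r^{d-1}e^{-\theta_0r}dr=1$ gives $\theta_0\sim(d!\,K)^{1/d}$.

Let $\zeta$ be uniform on the unit sphere and put $\chi(y)=\mathbb E\,e^{-y(1-\omega\cdot\zeta)}$. The density of $1-\omega\cdot\zeta$ is proportional to $(t(2-t))^{\alpha-1}$ on $(0,2)$. So $y^\alpha\chi(y)$ is bounded on $(0,\infty)$ and has a positive limit at infinity. Hence, as $\lambda\to\infty$,
$$\Phi(\lambda-s,\lambda)=Kd\int_0^1r^{d-1}e^{sr}\chi(\lambda r)\,dr=(1+o(1))\,c_dK\lambda^{-\alpha}I(s)$$
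for a constant $c_d>0$. This is uniform in $s\ge0$, because the probability law on $[0,1]$ proportional to $r^\alpha e^{sr}dr$ gives $[0,r_0]$ mass at most $r_0^{\alpha+1}$.

Every point of $\Omega$ with $s=\lambda-\theta\ge0$ has $\lambda\ge\theta_0\to\infty$, so the estimate applies to all of them. Setting $s=0$ gives $\theta_1\sim(c_dK)^{1/\alpha}$. The constraint $\Phi\le1$ becomes $\lambda\ge(1+o(1))\theta_1I(s)^{1/\alpha}$. Maximizing $s/\lambda$ under this constraint gives
$$1-1/\rho\sim\kappa_d/\theta_1.$$
This proves the claim on $\rho$. The visible case follows from Corollary 2, and the hidden case from (9). ∎

## VII. Conclusions

This paper determined the length of the first MCPP path and the number of simulations needed to find it, in the limit of small steps. The main tool is that UCT with a consistent heuristic follows A\* up to a sharp logarithmic error. For MCPP, the exploration constant affects neither limit. The number of sampled moves affects both: it drives the stretch to $1$ at rate $K^{-2/(d-1)}$, while the time exponent grows like $K^{1/d}$ when the goal is hidden.

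The results concern one search in a known environment. The planning time under other backup rules, search interleaved with execution, and partial observability remain open.
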